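\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\Inf}{\mathbf{I}}

\title{Learning Suprema of Linear Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors in the exponent, the cost of learning a supremum of arbitrarily many linear functions. Let $f(x)=\sup_{t\in T}t\cdot x$, where $0\in T\subset\R^n$ and $f$ has mean at most $1$ under $N(0,I_n)$. After scaling, every norm has this form. We show that these functions can be agnostically learned with queries, to $L^1$ error $\eps$, in time $\poly(n)\cdot 2^{\wt O(1/\eps)}$, and that $2^{\Omega(1/\eps)}$ queries are necessary. We also obtain the following:
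\begin{itemize}
\item \textbf{XOS Functions:} Over the uniform distribution on $\{0,1\}^n$, maxima of nonnegative linear functions can be agnostically learned to $L^2$ error $\eps$ from $(1/\eps)^{O(1/\eps)}\log n$ examples, or in time $\poly(n)\cdot(1/\eps)^{O(1/\eps)}$ with queries. Up to a logarithm in the exponent, this closes the gap between the bounds $2^{\Omega(1/\eps)}$ and $2^{O(1/\eps^2)}$ of Feldman and Vondr\'ak (FOCS 2015).
\item \textbf{Convex Sets:} For fixed $\eps$, intersections of $k$ halfspaces can be agnostically learned with queries under $N(0,I_n)$ in time $\poly(n)\cdot k^{O(\log\log k)}$, improving on $\poly(n)\cdot 2^{\poly(\log k)}$. For symmetric convex sets of total convex influence $I$, the time is $\poly(n)\cdot I^{O(I)}$, and $2^{\Omega(I)}$ queries are necessary.
\end{itemize}
\end{abstract}

\section{Introduction}

Many function classes in learning theory are built by taking a maximum of linear functions. Examples include norms, support functions, and the XOS valuations of algorithmic game theory. Convex sets are the sublevel sets of such maxima. When there are few linear pieces, counting parameters shows that few examples suffice. This paper is about the case in which the number of pieces is \emph{unbounded} and only the scale of the function is fixed. How hard is it then to learn the function to accuracy $\eps$?

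\paragraph{Background: XOS Functions.}
A function $f:\{0,1\}^n\to[0,1]$ is \emph{XOS}, or fractionally subadditive, if $f(x)=\max_{t\in T}t\cdot x$ for a set $T$ of nonnegative vectors. The class contains all monotone submodular functions into $[0,1]$ that vanish at $0$, and its learnability has been studied in \cite{BCIW12,FV13,FV15}.

Under the uniform distribution, Feldman and Vondr\'ak \cite{FV15} determined the exponent for submodular functions up to logarithmic factors. For XOS functions they proved that $\min\{n,2^{1/\eps}\}^{O(1/\eps)}\log n$ examples suffice for $L^2$ error $\eps$, and that $2^{\Omega(1/\eps)}$ are necessary. For large $n$ this leaves the exponent between $1/\eps$ and $1/\eps^2$. Their upper bound comes from approximating $f$ by a polynomial of degree $O(1/\eps)$ in $2^{O(1/\eps)}$ variables, and neither of these two parameters can be improved.

\paragraph{Suprema over Gaussian Space.}
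The corresponding class under $N(0,I_n)$ is
\[
\calS_n:=\Big\{f(x)=\sup_{t\in T}t\cdot x\;:\;0\in T\subset\R^n,\ \E[f]\le1\Big\}.
\]
Taking $T$ to be the dual unit ball shows that $\calS_n$ contains every norm of mean at most $1$. De, Nadimpalli, O'Donnell and Servedio \cite{DNOS24} proved that each $f\in\calS_n$ is $\eps$-close in $L^1$ to a maximum of $O_\eps(1)$ affine functions. Nadimpalli \cite{Nad26} reduced the number of pieces to the optimal $2^{O(1/\eps^2)}$. A covering argument then shows that $n\cdot2^{O(1/\eps^2)}$ examples suffice, and we know of no better bound in the literature.

\paragraph{This Work: The Exponent Is $1/\eps$.}
We show that in both settings the correct exponent is $1/\eps$, up to logarithmic factors. An algorithm \emph{agnostically learns} a class $\mathcal C$ to $L^p$ error $\eps$ if, for an arbitrary target $g$, with probability at least $2/3$ it outputs $h$ with
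\[
\|g-h\|_p\le\inf_{f\in\mathcal C}\|g-f\|_p+\eps .
\]
It sees $g$ either through random examples $(\bx,g(\bx))$ or through queries at points of its choice. Throughout, $0<\eps<1/2$.

\begin{theorem}\label{thm:gauss}
Under $N(0,I_n)$, for any integrable target, the class $\calS_n$ can be agnostically learned to $L^1$ error $\eps$
\begin{enumerate}
\item[(i)] with queries, in time $\poly(n)\cdot2^{O(\log^2(1/\eps)/\eps)}$; and
\item[(ii)] from $n\cdot2^{O(\log^2(1/\eps)/\eps)}$ random examples.
\end{enumerate}
For small $\eps$ and $n\ge2^{1/\eps}$, every algorithm needs $2^{\Omega(1/\eps)}$ queries, even if the target lies in $\calS_n$.
\end{theorem}

\begin{theorem}\label{thm:xos}
Under the uniform distribution, for any target with values in $[0,1]$, XOS functions can be agnostically learned to $L^2$ error $\eps$
\begin{enumerate}
\item[(i)] with queries, in time $\poly(n)\cdot(1/\eps)^{O(1/\eps)}$; and
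\item[(ii)] from $(1/\eps)^{O(1/\eps)}\log n$ random examples.
\end{enumerate}
For small $\eps$ and $n\ge2^{1/\eps}$, every algorithm needs $2^{\Omega(1/\eps)}$ queries, even if the target is XOS.
\end{theorem}

Section~\ref{sec:apps} gives an application to convex sets, and Section~\ref{sec:tech} outlines the proofs. Section~\ref{sec:disc} says what remains open, and Section~\ref{sec:rel} describes the earlier work that we build on.

\subsection{An Application to Convex Sets}\label{sec:apps}

De, Nadimpalli and Servedio \cite{DNS22} defined the \emph{total convex influence} of a symmetric convex set $K\subseteq\R^n$ by
\[
\Inf[K]:=\frac1{\sqrt2}\E_{\bx\sim N(0,I_n)}\big[\one_K(\bx)\,(n-|\bx|^2)\big].
\]
We show that this quantity governs the cost of learning $K$. For sets, the target and the hypothesis are $\{0,1\}$-valued, so $L^1$ error is the probability of disagreement.

\begin{theorem}\label{thm:convex}
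Under $N(0,I_n)$, each of the following classes can be agnostically learned with queries in time
\[
\poly(n)\cdot(I/\eps)^{O(I\log(1/\eps)/\eps^2)}:
\]
\begin{enumerate}
\item[(i)] symmetric convex sets with $\Inf[K]\le I$, where $I\ge1$;
\item[(ii)] intersections of $k\ge2$ arbitrary halfspaces, where $I:=\log_2k$.
\end{enumerate}
For class (i), $2^{\Omega(I)}$ queries are necessary when $\eps$ is a small constant and $n$ is large enough.
\end{theorem}

For fixed $\eps$, item (ii) gives time $\poly(n)\cdot k^{O(\log\log k)}$. The best earlier bound that we know of with queries is $\poly(n)\cdot2^{\poly(\log(k)/\eps)}$, due to Diakonikolas, Kane, Kontonis, Tzamos and Zarifis \cite{DKKTZ24}. From random examples, the algorithm of \cite{KOS08} takes time $n^{O(\log k)}$, which is nearly optimal among statistical query algorithms \cite{HSSV22}.

\subsection{Techniques}\label{sec:tech}

A function $f\in\calS_n$ is close to a polynomial of degree $d=\wt O(1/\eps)$, because convexity makes it stable under noise of rate $\eps$. It is also close to a maximum of $2^{O(1/\eps^2)}$ affine functions. Neither fact suffices alone, and we combine them as follows.

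A maximum of $2^{\poly(1/\eps)}$ affine functions is close to their soft maximum at inverse temperature $\beta=\poly(1/\eps)$. The $d$-th derivative of a soft maximum is a combination of rank-one tensors of total weight $(\beta d)^{O(d)}$. Hence the degree-$d$ approximation of $f$ is a \emph{signed} combination of exponentials $e^{v\cdot x}$ of total weight $(\beta d)^{O(d)}=2^{\wt O(1/\eps)}$. The size of the sparsifier now affects only the base of the exponential. For convex sets we apply a sigmoid to the soft maximum and bound the degree through Gaussian surface area.

\paragraph{Finding the Approximation.}
The vectors $v$ range over a continuum, and we do not try to find them. We use only that $e^{v\cdot x}$ is a product of functions of single coordinates. If a bounded function correlates with such a product, then one sweep through the coordinates, keeping a small subspace at each step, finds an efficiently computable function that correlates almost as well. Gradient boosting turns this into an agnostic learner.

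\paragraph{XOS Functions.}
On the cube, the degree bound $O(1/\eps)$ is already known \cite{FV15}. We show that the Fourier weight up to degree $d$ sits on $d^{O(d)}$ coefficients. The only property we use is that, under every restriction, the degree-one coefficients have bounded $\ell_1$ norm. A random split of the variables reduces degree $d$ to degree $3d/4$ and loses a constant factor.

\subsection{Discussion}\label{sec:disc}

\paragraph{The Remaining Gaps.}
Our upper and lower bounds do not match exactly. The exponents differ by a factor $\log(1/\eps)$ for XOS functions, by $\log^2(1/\eps)$ for $\calS_n$, and by $\log I$ for convex sets at fixed accuracy. We do not obtain polynomial time for intersections of $k$ halfspaces, and we do not claim that the dependence on $\eps$ in Theorem~\ref{thm:convex} is optimal.

\paragraph{Queries and Examples.}
The running times above use queries. From random examples we bound only the number of examples. All of our hypotheses are improper.

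\subsection{Related Work}\label{sec:rel}

\paragraph{Sparsification and Smoothing.}
Our Gaussian results need sparsification with offsets, which was introduced in \cite{DNOS24}, in the singly exponential form of \cite{Nad26}. Derivative bounds for the soft maximum are standard in high-dimensional limit theorems; see for example \cite{CCK13}. Measuring a function by the total weight of an exponential representation goes back to Barron \cite{Bar93}. Theorem~\ref{thm:convex}(ii) is a Gaussian counterpart of the $s^{O(\log\log s)}$ bound for $s$-term DNFs \cite{Man95,GKK08}; see \cite{DNF} for recent progress on that Boolean problem.

\paragraph{Fourier Sparsity.}
Kelman, Kindler, Lifshitz, Minzer and Safra \cite{KKLMS20} used random partitions and hypercontractivity to show that Boolean functions of total influence $I$ are concentrated on $I^{O(I)}$ coefficients. Similar splittings prove Bohnenblust--Hille inequalities \cite{BPS14,DMP19}, which Eskenazis and Ivanisvili \cite{EI22} applied to learning bounded polynomials. XOS functions are neither Boolean nor of exactly low degree. Lemma~\ref{lem:bh} adapts these methods to them.

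\paragraph{Finding Product Structure.}
Our sweep resembles the algorithms of Goldreich and Levin \cite{GL89} and Kushilevitz and Mansour \cite{KM93}, with subspaces in place of lists of prefixes. Sequential subspace truncation is the basis of tensor-train decomposition \cite{Ose11} and of matrix product state tomography \cite{Cra10}. Lemma~\ref{lem:sweep} is a classical query version of the improper learner for quantum product states of Bakshi et al.~\cite{Bak25}. Combining such a search with gradient steps on the absolute loss follows Gopalan, Kalai and Klivans \cite{GKK08}.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\gamma$ for the measure $N(0,I_n)$, and $\varphi$ for its density. Expectations and norms $\|\cdot\|_p$ refer to $\gamma$ on $\R^n$ and to the uniform measure on finite sets. The letters $c,C$ denote positive absolute constants. Over $\R^n$ we use the real-number model: arithmetic, elementary functions, Gaussian quantiles and sampling have unit cost, and symmetric matrices are diagonalized in polynomial time. Running times include the time to evaluate the hypothesis.

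\subsection{Hermite Analysis}

For $v\in\C^n$, with $\cdot$ denoting the bilinear product, let
\[
e_v(x):=\exp\big(v\cdot x-\tfrac12v\cdot v\big),\qquad\text{so that}\qquad\|e_v\|_2=e^{|v|^2/2}.
\]

\begin{definition}
A function $F:\R^n\to\R$ has \emph{weight at most $B$} if $F=\int e_v\,d\mu(v)$ for a complex measure $\mu$ on $\{v\in\C^n:|v|\le1\}$ of total variation at most $B$.
\end{definition}

Let $G^{=j}$ be the degree-$j$ Hermite part of $G\in L^2(\gamma)$. Let $H$ be the linear map from $j$-tensors to polynomials given by
\begin{equation}\label{eq:wick}
H(u_1\otimes\dots\otimes u_j):=\frac{\partial^j}{\partial z_1\cdots\partial z_j}\,e_{z_1u_1+\dots+z_ju_j}\Big|_{z=0}.
\end{equation}
Since $e_v$ is the generating function of the Hermite polynomials, Gaussian integration by parts gives
\begin{equation}\label{eq:stroock}
G^{=j}=\frac1{j!}H\big(\E[\nabla^jG]\big)
\end{equation}
whenever $G$ is smooth and its derivatives of positive order are bounded. The Ornstein--Uhlenbeck operator
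\[
P_\tau G(x):=\E_{\boldsymbol y\sim\gamma}G\big(e^{-\tau}x+\sqrt{1-e^{-2\tau}}\,\boldsymbol y\big)
\]
preserves means, contracts $L^1$, and multiplies $G^{=j}$ by $e^{-\tau j}$. See \cite[Chapter 11]{OD14}.

\subsection{Gaussian Inequalities}

In one dimension we use the tail bounds
\begin{equation}\label{eq:mills}
\frac{\varphi(r)}{1+r}\le\Pr[\bx_1>r]\le\frac{\varphi(r)}r\qquad(r>0).
\end{equation}
The \emph{Gaussian width} of a bounded set $T$ is $w(T):=\E\sup_{t\in T}t\cdot\bx$.

\begin{proposition}[Sudakov; see {\cite[Section 7.4]{Ver18}}]\label{prop:sud}
For every $\delta>0$, a bounded set $T$ has a $\delta$-net $S\subseteq T$ with $\ln|S|\le Cw(T)^2/\delta^2$.
\end{proposition}

\begin{proposition}[Brascamp--Lieb \cite{BL76}]\label{prop:bl}
If a probability measure $\nu$ has a log-concave density with respect to $\gamma$, then $\Var_\nu[f]\le L^2$ for every $L$-Lipschitz $f$.
\end{proposition}

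The \emph{Gaussian surface area} of a convex set $K$ with nonempty interior is $\Gamma(K):=\int_{\partial K}\varphi\,d\sigma$, where $\sigma$ is surface measure.

\begin{proposition}[Ledoux \cite{Led94}; see also \cite{KOS08}]\label{prop:led}
For such $K$ and all $\tau>0$, we have $\|\one_K-P_\tau\one_K\|_1\le2\sqrt\tau\,\Gamma(K)$.
\end{proposition}

\begin{proposition}[Nazarov; see \cite{KOS08,CCK17}]\label{prop:naz}
Let $f(x)=\max_{i\le k}(u_i\cdot x+b_i)$ for unit vectors $u_i$. Then $\Pr[0<f\le\delta]\le\delta(\sqrt{2\ln k}+2)$ for all $\delta>0$. If $\{f\le0\}$ has nonempty interior, its Gaussian surface area is at most $\sqrt{2\ln k}+2$.
\end{proposition}

\subsection{Functions on the Cube}

We write $f=\sum_{S\subseteq[n]}\wh f(S)\chi_S$, where $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$. For $J\subseteq[n]$, we write $f_{J,z}$ for the function of the coordinates in $J$ obtained by fixing the others to $z$.

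\begin{proposition}[Hypercontractivity; see {\cite[Chapter 9]{OD14}}]\label{prop:hyp}
For $1\le p\le2$, we have $\sum_S(p-1)^{|S|}\wh f(S)^2\le\|f\|_p^2$.
\end{proposition}

\begin{proposition}[{\cite[Corollary 3.4 and its proof]{FV15}}]\label{prop:fv}
Every XOS function $f:\{0,1\}^n\to[0,1]$ satisfies $\sum_{|S|>d}\wh f(S)^2\le5/(4d^2)$ for all integers $d\ge1$.
\end{proposition}

\section{Approximating Suprema by Exponentials}\label{sec:struct}

This section proves the structural result behind Theorem~\ref{thm:gauss}.

\begin{theorem}\label{thm:struct}
For every $f\in\calS_n$ there is a function $F$ of weight $2^{O(\log^2(1/\eps)/\eps)}$ with $\|f-F\|_1\le\eps$.
\end{theorem}

We need two lemmas. The first is a soft-maximum form of Nadimpalli's sparsification theorem \cite{Nad26}, and we claim no novelty for it or for its interpolation proof. We include the proof so that the version with offsets is available.

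\begin{lemma}\label{lem:soft}
Let $f(x)=\sup_{t\in T}(t\cdot x+b_t)$, where $T$ is bounded and $\sup_tb_t<\infty$. Let $\eta>0$ and $\beta\ge C(1+w(T)^2/\eta^3)$. Then there are a finite set $S\subseteq T$ and real numbers $c_s$ such that
\[
\Big\|f-\frac1\beta\ln\sum_{s\in S}e^{\beta(s\cdot x+c_s)}\Big\|_2\le\eta .
\]
\end{lemma}

\begin{proof}
We use the fact that the soft maximum $\beta^{-1}\ln\sum_{i\le N}e^{\beta a_i}$ is within $(\ln N)/\beta$ of $\max_ia_i$.

Let $\delta=\eta/5$. By separability and dominated convergence, there are $t_1,\dots,t_N\in T$ such that $\max_i(t_i\cdot x+b_{t_i})$ is within $\delta$ of $f$ in $L^2$. Let $S$ be the $\delta$-net from Proposition~\ref{prop:sud}, and choose $s_i\in S$ so that $\Delta_i:=s_i-t_i$ has length at most $\delta$. Fix $\lambda>0$ with $(\ln N)/\lambda\le\delta$. For $\theta\in[0,1]$ and $a\in\R^N$, define
\[
\ell_i(x):=(t_i+\theta\Delta_i)\cdot x+a_i,\qquad
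L_{\theta,a}:=\frac1\lambda\ln\sum_ie^{\lambda\ell_i},\qquad
p_i:=e^{\lambda(\ell_i-L_{\theta,a})}.
\]
The functions $p_i$ sum to $1$. They are log-concave because $L_{\theta,a}$ is convex. Let
\[
m_i(\theta,a):=\frac{\E[\bx\,p_i(\bx)]}{\E[p_i]}=\frac{\E[p_i\nabla\ln p_i]}{\E[p_i]} .
\]
This is smooth in $(\theta,a)$, and the second expression shows that $|m_i|\le2\lambda\sup_{t\in T}|t|$. So the system
\[
a_i'(\theta)=-\Delta_i\cdot m_i(\theta,a(\theta)),\qquad a_i(0)=b_{t_i},
\]
has a solution on $[0,1]$. Along this solution,
\[
\frac d{d\theta}L_{\theta,a(\theta)}(x)=\sum_ip_i(x)\,\Delta_i\cdot(x-m_i).
\]
By Jensen's inequality, and then Proposition~\ref{prop:bl} for the measures $p_i\gamma/\E[p_i]$,
\[
\Big\|\frac d{d\theta}L_{\theta,a(\theta)}\Big\|_2^2\le\sum_i\E\big[p_i(\bx)\,(\Delta_i\cdot(\bx-m_i))^2\big]\le\delta^2\sum_i\E[p_i]=\delta^2 .
\]
Hence $\|L_{1,a(1)}-L_{0,a(0)}\|_2\le\delta$. Each of these two functions is within $\delta$ of the corresponding maximum, so $f$ is within $4\delta$ of $\max_i(s_i\cdot x+a_i(1))$.

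For each slope keep only the largest offset, and discard the unused points of $S$. The maximum now has at most $|S|$ terms. Replacing it by the soft maximum with parameter $\beta$ costs $(\ln|S|)/\beta\le\delta$.
\end{proof}

The second lemma shows that smooth functions of a soft maximum have small weight once a little noise is added.

\begin{lemma}\label{lem:weight}
Let $Z(x)=\sum_{i\le N}e^{u_i\cdot x+a_i}$, where $|u_i|\le U$ and $U\ge1$. Let $\phi:(0,\infty)\to\R$ be smooth, with $|z^r\phi^{(r)}(z)|\le r!$ for all $z>0$ and $r\ge1$. Suppose that $G:=\phi(Z)$ has $\|G\|_2\le4$. Then for every $\tau>0$ and integer $d\ge1$, there is a function $F$ of weight at most $4+d(edU)^d$ with
\[
\|P_\tau G-F\|_1\le4e^{-\tau d}.
\]
\end{lemma}

\begin{proof}
Take $F:=\sum_{j=0}^de^{-\tau j}G^{=j}$. The error bound holds even in $L^2$, by Parseval's identity. The constant $G^{=0}$ has weight at most $4$. It remains to show that $G^{=j}$ has weight at most $(ejU)^j$ for $j\ge1$.

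Let $p_i:=e^{u_i\cdot x+a_i}/Z$, so that $\nabla^bZ=Z\sum_ip_iu_i^{\otimes b}$. By the Fa\`a di Bruno formula,
\[
\nabla^jG=\sum_{\mathcal P}Z^{|\mathcal P|}\phi^{(|\mathcal P|)}(Z)\bigotimes_{A\in\mathcal P}\Big(\sum_ip_i\,u_i^{\otimes A}\Big).
\]
Here $\mathcal P$ ranges over the partitions of $[j]$, and $u_i^{\otimes A}$ places $u_i$ in the tensor positions indexed by $A$. So at every point, $\nabla^jG$ is a combination of the tensors $u_{i_1}\otimes\dots\otimes u_{i_j}$ whose coefficients have absolute sum at most $\sum_{\mathcal P}|\mathcal P|!$. This sum counts the maps from $[j]$ onto an initial segment of $[j]$, so it is at most $j^j$. The same bound then holds for $\E[\nabla^jG]$.

Next apply Cauchy's formula to \eqref{eq:wick} on the torus of radius $1/(jU)$. With $\omega_1,\dots,\omega_j$ independent and uniform on the unit circle,
\[
H(u_{i_1}\otimes\dots\otimes u_{i_j})=(jU)^j\,\E_\omega\big[\overline{\omega_1\cdots\omega_j}\;e_{v(\omega)}\big],\qquad v(\omega):=\frac1{jU}\sum_{l=1}^j\omega_lu_{i_l}.
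\]
Since $|v(\omega)|\le1$, this polynomial has weight at most $(jU)^j$. By \eqref{eq:stroock}, $G^{=j}$ has weight at most $j^j(jU)^j/j!\le(ejU)^j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:struct}]
It suffices to obtain error $7\eps$. Since $0\in T$, we have $f\ge(t\cdot x)_+\ge0$ for every $t\in T$. Taking expectations gives $|t|\le\sqrt{2\pi}<3$. By Proposition~\ref{prop:bl},
\begin{equation}\label{eq:l2}
\|f\|_2^2\le1+2\pi<9 .
\end{equation}
By Jensen's inequality and homogeneity,
\[
P_\eps f(x)\ge f(e^{-\eps}x)=e^{-\eps}f(x).
\]
So $(f-P_\eps f)_+\le\eps f$. Since $f-P_\eps f$ has mean zero, $\|f-P_\eps f\|_1\le2\eps$.

Lemma~\ref{lem:soft}, with $\eta=\eps$ and $1\le\beta=O(\eps^{-3})$, gives $G=\beta^{-1}\ln Z$ with $\|f-G\|_2\le\eps$. In particular $\|G\|_2\le4$. Apply Lemma~\ref{lem:weight} with
\[
\phi(z)=\beta^{-1}\ln z,\qquad U=3\beta,\qquad\tau=\eps,\qquad d=\lceil\ln(1/\eps)/\eps\rceil .
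\]
The resulting $F$ has weight $(1/\eps)^{O(d)}$, and
\[
\|f-F\|_1\le\|f-P_\eps f\|_1+\|P_\eps(f-G)\|_1+\|P_\eps G-F\|_1\le2\eps+\eps+4\eps.\qedhere
\]
\end{proof}

\section{Approximating Convex Sets}

\begin{theorem}\label{thm:sets}
If $K$ belongs to either class in Theorem~\ref{thm:convex}, then there is a function $F$ of weight $(I/\eps)^{O(I\log(1/\eps)/\eps^2)}$ with $\|\one_K-F\|_1\le\eps$.
\end{theorem}

We first give a criterion that covers both classes.

\begin{lemma}\label{lem:sets}
Let $f$ be as in Lemma~\ref{lem:soft}, and let $K=\{f\le0\}$ have nonempty interior. Suppose that $R\ge1/\eps$ and $1\le\Gamma\le R$ satisfy
\[
w(T)\le R,\qquad\sup_{t\in T}|t|\le R,\qquad\Pr[0<f\le1/R]\le\eps,\qquad\Gamma(K)\le\Gamma .
\]
Then there is a function $F$ of weight $R^{O(\Gamma^2\log(1/\eps)/\eps^2)}$ with $\|\one_K-F\|_1\le9\eps$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:soft} with $\eta=\eps/(4R)$, choosing $\beta=R^{O(1)}$ so that also $\beta\ge4R\ln(1/\eps)$. Call the resulting soft maximum $L$, and set
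\[
Z:=e^{\beta(L-1/(2R))},\qquad G:=\frac1{1+Z}.
\]
By Markov's inequality, $|f-L|\le1/(4R)$ except with probability $\eps$. When this holds, $f\le0$ implies $Z\le\eps$, and $f>1/R$ implies $Z\ge1/\eps$. In both cases $|G-\one_K|\le\eps$. The remaining case $0<f\le1/R$ has probability at most $\eps$, so $\|G-\one_K\|_1\le3\eps$.

The function $Z$ has the form required by Lemma~\ref{lem:weight}, with $U=\beta R$. The function $\phi(z)=1/(1+z)$ satisfies
\[
|z^r\phi^{(r)}(z)|=\frac{r!\,z^r}{(1+z)^{r+1}}\le r!.
\]
Take $\tau=\eps^2/\Gamma^2$ and $d=\lceil\ln(1/\eps)/\tau\rceil$. Lemma~\ref{lem:weight} gives $F$ of weight $R^{O(d)}$. By Proposition~\ref{prop:led},
\[
\|\one_K-F\|_1\le\|\one_K-P_\tau\one_K\|_1+\|\one_K-G\|_1+\|P_\tau G-F\|_1\le2\eps+3\eps+4\eps.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sets}]
It suffices to obtain error $9\eps$. We may assume that $K$ is closed, and that $\gamma(K)\ge\eps$, since otherwise $F=0$ works.

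For an intersection of $k$ halfspaces, let $T$ be the set of unit normals, so that $w(T)\le\sqrt{2\ln k}$. By Proposition~\ref{prop:naz}, Lemma~\ref{lem:sets} applies with $\Gamma=\sqrt{2\ln k}+2$ and $R=\Gamma/\eps$.

Now let $K$ be symmetric with $\Inf[K]\le I$. Let $T$ be the polar of $K$, and let $f(x)=\sup_{t\in T}t\cdot x-1$. Then $\{f\le\delta\}=(1+\delta)K$ for $\delta\ge0$. We verify the conditions of Lemma~\ref{lem:sets} with $R=4I/\eps^2$ and $\Gamma=3\sqrt I$.

\emph{Radius and width.} For $t\in T$, the set $K$ lies in the slab $\{|t\cdot x|\le1\}$, which has measure at most $1/|t|$. So $|t|\le1/\eps$, and $\Var[f]\le\eps^{-2}$ by Proposition~\ref{prop:bl}. Since $\Pr[f\le0]\ge\eps$, Chebyshev's inequality gives $w(T)\le1+\eps^{-3/2}\le R$.

\emph{The shell.} Let $V(s):=\gamma(sK)=s^n\int_K\varphi(sx)\,dx$. Differentiating gives $V'(1)=\sqrt2\,\Inf[K]$. The set $\{(x,s):s>0,\ x\in sK\}$ is convex, and marginals of log-concave functions are log-concave (Pr\'ekopa's theorem; see \cite{BL76}). So $V$ is log-concave. Using $V(1)\ge\eps$ and $e^y\le1+2y$ for $y\in[0,1]$,
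\[
V(1+1/R)\le V(1)\exp\Big(\frac{\sqrt2\,I}{R\,V(1)}\Big)\le V(1)+\frac{2\sqrt2\,I}R\le V(1)+\eps .
\]

\emph{Surface area.} We use an argument of Nazarov \cite{Naz03}. For almost every $y\in\partial K$, let $\nu(y)$ be the outer unit normal and let $r(y):=y\cdot\nu(y)>0$. By convexity, the map $(y,s)\mapsto y+s\nu(y)$, for $s>0$, is injective and does not decrease volume. So by \eqref{eq:mills},
\[
1\ge\int_{\partial K}\varphi(y)\int_0^\infty e^{-sr(y)-s^2/2}\,ds\,d\sigma(y)\ge\int_{\partial K}\frac{\varphi}{1+r}\,d\sigma .
\]
The divergence theorem for the field $x\varphi(x)$ gives $\int_{\partial K}r\varphi\,d\sigma=\sqrt2\,\Inf[K]$. By Cauchy--Schwarz,
\[
\Gamma(K)^2\le\int_{\partial K}(1+r)\varphi\,d\sigma\le\Gamma(K)+\sqrt2\,I .
\]
Hence $\Gamma(K)\le3\sqrt I$.
\end{proof}

\section{Approximating XOS Functions}

\begin{theorem}\label{thm:sparse}
For every XOS function $f:\{0,1\}^n\to[0,1]$ there is a family $\mathcal A$ of at most $(1/\eps)^{O(1/\eps)}$ sets, each of size at most $\lceil2/\eps\rceil$, such that $\sum_{S\notin\mathcal A}\wh f(S)^2\le\eps^2$.
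\end{theorem}

Call a function on a cube \emph{tame} if every restriction $f'$ of it, including the function itself, satisfies $\sum_i|\wh{f'}(\{i\})|\le1$. Restrictions of tame functions are tame. For $k\ge1$, let
\[
p_k:=\frac{4k}{2k+1},\qquad N_k(f):=\Big(\sum_{|S|=k}|\wh f(S)|^{p_k}\Big)^{2/p_k}.
\]

\begin{lemma}\label{lem:bh}
Every tame $f$ satisfies $\sum_{k=1}^dN_k(f)\le d^{24}$ for all integers $d\ge1$.
\end{lemma}

\begin{proof}
By H\"older's inequality, any real numbers $y_j$ satisfy
\begin{equation}\label{eq:var}
\Big(\sum_j|y_j|^{p_k}\Big)^{2/p_k}=\min\Big\{\sum_jy_j^2\,\lambda_j^{-1/(2k)}\;:\;\lambda_j\ge0,\ \sum_j\lambda_j\le1\Big\}.
\end{equation}
The minimum is attained at $\lambda_j\propto|y_j|^{p_k}$. Here and below, terms with a zero coefficient are omitted.

We use induction on $d$. Tameness gives $N_1(f)\le1$, so let $d\ge2$.

\emph{Step 1: Weights for one side of a split.} For $J\subseteq[n]$ and nonempty $A\subseteq J$, let
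\[
r_J(A):=\Big(\sum_{B\subseteq J^c,\ |B|\le3|A|}\wh f(A\cup B)^2\Big)^{1/2}.
\]
For each $a\ge1$, let $(\lambda_J(A))_{|A|=a}$ attain the minimum in \eqref{eq:var}, with $k=a$, for the numbers $(r_J(A))_{|A|=a}$.

The function $z\mapsto\wh{f_{J,z}}(A)$ has Fourier coefficients $\wh f(A\cup B)$. Also,
\[
(p_a-1)^{-3a}=\Big(\frac{2a+1}{2a-1}\Big)^{3a}\le27 .
\]
So Proposition~\ref{prop:hyp} gives $r_J(A)^2\le27\big(\E_z|\wh{f_{J,z}}(A)|^{p_a}\big)^{2/p_a}$ when $|A|=a$. Raise this to the power $p_a/2$, sum over $A$, and apply Jensen's inequality with the exponent $2/p_a\ge1$. This yields
\begin{equation}\label{eq:side}
\sum_{A\subseteq J,\ |A|=a}r_J(A)^2\lambda_J(A)^{-1/(2a)}=\Big(\sum_{A\subseteq J,\ |A|=a}r_J(A)^{p_a}\Big)^{2/p_a}\le27\,\E_zN_a(f_{J,z}).
\end{equation}

\emph{Step 2: Combining the two sides.} Let $J$ be a uniformly random subset of $[n]$, and let $|S|=k\ge2$. Say that $J$ \emph{splits} $S$ if $k/4\le|S\cap J|\le3k/4$. This event has probability at least $1/8$. For $k\ge8$ this follows from Chebyshev's inequality, and for $k\le7$ the most likely value $\lfloor k/2\rfloor$ already qualifies. Define
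\[
\lambda(S):=\frac1k\,\E_J\big[\one\{J\text{ splits }S\}\,\lambda_J(S\cap J)\,\lambda_{J^c}(S\setminus J)\big].
\]
A split allows fewer than $k$ values of $|S\cap J|$, so $\sum_{|S|=k}\lambda(S)\le1$.

Write $a=|S\cap J|$ and $b=k-a$. We have $(8k)^{1/(2k)}\le2$, and $(\xi\zeta)^{-1/(2k)}\le\xi^{-1/(2a)}+\zeta^{-1/(2b)}$ for $\xi,\zeta>0$. Jensen's inequality, conditioned on the event that $J$ splits $S$, therefore gives
\[
\lambda(S)^{-1/(2k)}\le16\,\E_J\Big[\one\{J\text{ splits }S\}\Big(\lambda_J(S\cap J)^{-1/(2a)}+\lambda_{J^c}(S\setminus J)^{-1/(2b)}\Big)\Big].
\]
The two summands have equal expectations, because $J$ and $J^c$ have the same law.

\emph{Step 3: The recursion.} Multiply by $\wh f(S)^2$ and sum over $2\le|S|\le d$. If $J$ splits such an $S$, then $1\le a\le3d/4$ and $b\le3a$. So \eqref{eq:var}, \eqref{eq:side} and the induction hypothesis give
\begin{align*}
\sum_{k=2}^dN_k(f)&\le32\,\E_J\sum_{1\le a\le3d/4}\ \sum_{A\subseteq J,\ |A|=a}r_J(A)^2\lambda_J(A)^{-1/(2a)}\\
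&\le864\,\E_{J,z}\sum_{1\le a\le3d/4}N_a(f_{J,z})\ \le\ 864\,(3d/4)^{24}.
\end{align*}
Adding $N_1(f)\le1$ gives a total of at most $865\,(3d/4)^{24}\le d^{24}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
We first check that $f$ is tame. Let $\partial_if(x):=f(x_{i\leftarrow1})-f(x_{i\leftarrow0})\ge0$. If $t$ attains the maximum at $x$ and $x_i=1$, then $\partial_if(x)\le t_i$. So $\sum_ix_i\partial_if(x)\le f(x)\le1$ for every $x$. Since $\partial_if$ does not depend on $x_i$, every restriction $f'=f_{J,z}$ satisfies
\[
\sum_{i\in J}|\wh{f'}(\{i\})|=\frac12\sum_{i\in J}\E[\partial_if']=\E\Big[\sum_{i\in J}\bx_i\,\partial_if'(\bx)\Big]\le1 .
\]

Let $d=\lceil2/\eps\rceil$ and $\kappa=(\eps^2/(2d^{25}))^{2d}$. Let $\mathcal A$ consist of $\emptyset$ and all $S$ with $|S|\le d$ and $|\wh f(S)|>\kappa$. By Parseval's identity, $|\mathcal A|\le1+\kappa^{-2}=(1/\eps)^{O(1/\eps)}$.

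For $k\le d$ we have $2-p_k\ge1/(2d)$. So by Lemma~\ref{lem:bh},
\[
\sum_{|S|\le d,\ S\notin\mathcal A}\wh f(S)^2\le\sum_{k=1}^d\kappa^{2-p_k}N_k(f)^{p_k/2}\le d^{25}\kappa^{1/(2d)}=\frac{\eps^2}2 .
\]
By Proposition~\ref{prop:fv}, the sets of size greater than $d$ contribute at most $5\eps^2/16$.
\end{proof}

\section{Learning Algorithms}

The main result of this section is that functions of small weight can be agnostically learned with queries in polynomial time.

\begin{theorem}\label{thm:alg}
There is an algorithm that, given $B\ge1$, $\eps$, and query access to $g:\R^n\to[-1,1]$, runs in time $\poly(n,B,1/\eps)$ and outputs $h:\R^n\to[-1,1]$. With probability at least $9/10$,
\[
\|g-h\|_1\le\|g-F\|_1+\eps\qquad\text{for every $F$ of weight at most $B$.}
\]
\end{theorem}

\subsection{Competing with Product Functions}

A \emph{product function} on $[m]^n$ has the form $p(y)=\prod_ip_i(y_i)$ with $p_i:[m]\to\C$. An \emph{oracle} for $q:[m]^n\to[-1,1]$ returns, on input $y$, a fresh random value in $[-1,1]$ with mean $q(y)$.

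\begin{lemma}\label{lem:sweep}
Given an oracle for $q$ and $\eta,\delta\in(0,1)$, in time $\poly(n,m,1/\eta,1/\delta)$ one can find $\psi:[m]^n\to\R$ with $\|\psi\|_2\le1$ such that, with probability at least $1-\delta$,
\[
|\langle q,p\rangle|\le|\langle q,\psi\rangle|+\eta\qquad\text{for every product function $p$ with $\|p\|_2\le1$.}
\]
\end{lemma}

\begin{proof}
Let $\theta=\eta^2/(2n^2)$. We build subspaces $W_j\subseteq L^2([m]^j)$ of dimension at most $2/\theta$, each with a real orthonormal basis. We start with the constants $W_0$.

Given $W_{j-1}$, let $V_j:=W_{j-1}\otimes L^2([m])$, with its product orthonormal basis $(\psi_a)$. Define a matrix $\rho$ by
\[
\rho_{ab}:=\E_{y,y',z}\big[\psi_a(y)\,\psi_b(y')\,q(y,z)\,q(y',z)\big],
\]
where $y,y'\in[m]^j$ and $z\in[m]^{n-j}$ are independent and uniform. As an operator on $V_j$, it satisfies
\[
\langle\xi,\rho\xi\rangle=\E_z|\langle q(\cdot,z),\xi\rangle|^2 .
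\]
So $\rho$ is positive semidefinite, and its trace is at most $1$ by Bessel's inequality.

Two oracle calls give an unbiased estimate of $\rho_{ab}$. Its second moment is at most $\|\psi_a\|_2^2\|\psi_b\|_2^2=1$. By Chebyshev's inequality, polynomially many calls therefore give a symmetric matrix $\wt\rho$ within $\theta/2$ of $\rho$ in operator norm, except with probability $\delta/n$. Let $W_j\subseteq V_j$ be spanned by the eigenvectors of $\wt\rho$ with eigenvalue above $\theta$.

Assume that all these estimates succeed. By Weyl's inequality, $\rho$ has at least $\dim W_j$ eigenvalues above $\theta/2$, so $\dim W_j\le2/\theta$. When $j=n$, the matrix $\rho$ has rank at most one, so $\dim W_n\le1$. We output a unit vector $\psi$ spanning $W_n$. If $W_n=\{0\}$, or if a dimension bound ever fails, we output $\psi=0$. The basis of $W_j$ is evaluated from that of $W_{j-1}$ by one matrix multiplication, so all of these functions can be evaluated in polynomial time.

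For the guarantee, let $\Pi$ denote orthogonal projection, extended to complex functions, and let $q_j:=(\Pi_{W_j}\otimes\mathrm{Id})q$. Then $q_0=q$ and $q_{j-1}=(\Pi_{V_j}\otimes\mathrm{Id})q$. Write $p=p'\otimes p''$, where $p'$ depends on the first $j$ coordinates and both factors have norm at most $1$.

The vector $\xi:=(\Pi_{V_j}-\Pi_{W_j})p'$ lies in $V_j$, is orthogonal to $W_j$, and has norm at most $1$. Hence
\[
|\langle q_{j-1}-q_j,p\rangle|^2=|\langle q,\xi\otimes p''\rangle|^2\le\langle\xi,\rho\xi\rangle\le\langle\xi,\wt\rho\xi\rangle+\theta/2\le2\theta .
\]
Summing over $j$ gives $|\langle q-q_n,p\rangle|\le n\sqrt{2\theta}=\eta$. Finally, $|\langle q_n,p\rangle|\le\|q_n\|_2=|\langle q,\psi\rangle|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}

It suffices to obtain excess error $3\eps$.

\paragraph{Step 1: Discretization.}
Divide $\R$ into $m$ intervals of equal Gaussian measure, and identify the resulting cells of $\R^n$ with $[m]^n$. Write $\overline F$ for the conditional expectation of $F$ given the cell. Let $\bx\sim\gamma$, and let $\bx'$ be a fresh sample from the cell of $\bx$.

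Truncating $\bx_1$ and $\bx_1'$ to $[-A,A]$ changes each by at most $1/(4A)$ in expectation. The truncated values differ by at most $2A/m$ in expectation. Taking $A=\sqrt m/2$ gives $\E|\bx_1-\bx_1'|\le2/\sqrt m$. Third moments are bounded, so Cauchy--Schwarz gives $\E|\bx-\bx'|^2=O(nm^{-1/4})$.

For $|v|\le1$, the function $|e_v|$ is convex, so
\[
|e_v(x)-e_v(x')|\le|x-x'|\,\big(|e_v(x)|+|e_v(x')|\big).
\]
It follows that $\|e_v-\overline{e_v}\|_1=O(\sqrt n\,m^{-1/8})$, where the bar again denotes conditional expectation. Choose $m=\poly(n,B,1/\eps)$ so that $\|F-\overline F\|_1\le\eps$ for every $F$ of weight at most $B$. Each $\overline{e_v}$ is a product function with $L^2$ norm at most $\sqrt e$.

\paragraph{Step 2: Boosting.}
Let $\ell(r):=\sqrt{r^2+\eps^2}$. This function is convex, with
\[
|r|\le\ell(r)\le|r|+\eps,\qquad|\ell'|\le1,\qquad\ell''\le1/\eps .
\]
Let $\Phi(h):=\E[\ell(g-h)]$ and $\eta:=\eps/(10B)$. We maintain a function $h:[m]^n\to[-1,1]$, initially $0$.

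In each round, let $q:=\overline{\ell'(g-h)}$. One query to $g$ at a random point of a cell implements an oracle for $q$. Obtain $\psi$ from Lemma~\ref{lem:sweep}. Each candidate $\xi\in\{\psi,-\psi,-h\}$ has $\|\xi\|_2\le1$, so we can estimate $\langle q,\xi\rangle$ to within $\eta$ by sampling.

If all three estimates are below $2\eta$, stop and output $h$. Otherwise choose a candidate $\xi$ whose estimate is at least $2\eta$, and replace $h$ by $h+\eps\eta\xi$, truncated to $[-1,1]$.

In the second case $\langle q,\xi\rangle\ge\eta$. Truncation does not increase $\Phi$, so the update decreases $\Phi$ by at least
\[
\eps\eta\langle q,\xi\rangle-\frac{(\eps\eta)^2}{2\eps}\ge\frac{\eps\eta^2}2 .
\]
Since $0\le\Phi$ and $\Phi(0)\le2$, there are at most $4/(\eps\eta^2)$ updates, and we abort if this number is exceeded. We set the failure probabilities so that all steps succeed with probability at least $9/10$. Storing the list of updates lets us evaluate $h$ in polynomial time.

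\paragraph{Step 3: The Guarantee at Termination.}
When the algorithm stops, $|\langle q,\psi\rangle|\le3\eta$ and $\langle q,-h\rangle\le3\eta$. By Lemma~\ref{lem:sweep}, $|\langle q,\overline{e_v}\rangle|\le4\sqrt e\,\eta$ whenever $|v|\le1$. So every $F$ of weight at most $B$ satisfies
\[
\langle q,\overline F-h\rangle\le4\sqrt e\,\eta B+3\eta\le\eps .
\]
The function $\overline F-h$ is constant on cells, so convexity of $\ell$ gives $\Phi(\overline F)\ge\Phi(h)-\langle q,\overline F-h\rangle$. Therefore
\[
\|g-h\|_1\le\Phi(h)\le\Phi(\overline F)+\eps\le\|g-\overline F\|_1+2\eps\le\|g-F\|_1+3\eps .
\]
This proves Theorem~\ref{thm:alg}.\qed

\subsection{The Upper Bounds in Theorems~\ref{thm:gauss}, \ref{thm:xos} and~\ref{thm:convex}}

In each case it suffices to obtain excess error $O(\eps)$.

\paragraph{Suprema over Gaussian Space.}
Let $M=3/\eps$, and let $[u]$ denote the truncation of a function $u$ to $[-M,M]$. By \eqref{eq:l2}, every $f\in\calS_n$ has $\|f-[f]\|_1\le\|f\|_2^2/(4M)\le\eps$. Every $h$ with values in $[-M,M]$ satisfies
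\[
|g-h|=\big|g-[g]\big|+\big|[g]-h\big|
\]
pointwise. So it suffices to learn the target $[g]$ with a hypothesis bounded by $M$.

Let $B$ be the weight bound in Theorem~\ref{thm:struct}. For item (i), apply Theorem~\ref{thm:alg} to $[g]/M$ with accuracy $\eps/M$, and multiply the output by $M$.

For item (ii), let $F=\int e_v\,d\mu$ have weight at most $B$. Sample $s=\lceil eB^2/\eps^2\rceil$ points independently from the normalized measure $|\mu|$. The resulting empirical average has mean squared $L^2$ error at most $eB^2/s$ (Maurey's argument; see \cite{Bar93}). So $F$ is within $\eps$ of some function $\mathrm{Re}\sum_{l\le s}c_le_{v_l}$ with $|c_l|\le B/s$ and $|v_l|\le1$.

The map $v\mapsto e_v$ is $O(1)$-Lipschitz from the unit ball to $L^2$. Rounding the $c_l$ and the $v_l$ to nets therefore gives a fixed family $\mathcal H$ that contains an $O(\eps)$-approximation of every $f\in\calS_n$, with $\ln|\mathcal H|=O(sn\log(B/\eps))$. Output the function $[u]$, $u\in\mathcal H$, with the least empirical absolute error against $[g]$. By Hoeffding's inequality, $O(M^2\eps^{-2}\ln|\mathcal H|)=n\cdot\poly(B/\eps)$ examples suffice.

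\paragraph{Convex Sets.}
Theorems~\ref{thm:sets} and~\ref{thm:alg} give $h$ with $\|g-h\|_1\le\inf_K\|g-\one_K\|_1+2\eps$. For a uniformly random $\theta\in[0,1]$, the set $\{h>\theta\}$ has expected error at most $\|g-h\|_1$. Thresholds have VC dimension one, so $O(1/\eps^2)$ further queries at random points find a threshold whose error is within $\eps$ of the best.

\paragraph{XOS Functions.}
Let $d=\lceil2/\eps\rceil$, let $s$ be the bound on $|\mathcal A|$ in Theorem~\ref{thm:sparse}, and let $\theta=\eps/\sqrt s$. We find a list $\mathcal L$ of $O(\theta^{-2})$ sets that contains every $S$ with $|S|\le d$ and $|\wh g(S)|\ge\theta$. We also find estimates $c_S$ of $\wh g(S)$, for $S\in\mathcal L$, that are accurate to $\eps\theta/4$.

With queries, the Kushilevitz--Mansour algorithm \cite{KM93} does this in time $\poly(n,1/\theta,1/\eps)$. With random examples, as in \cite{EI22}, we estimate every coefficient of degree at most $d$ to within $\eps\theta/4$, and keep those whose estimate is at least $3\theta/4$ in magnitude. By Hoeffding's inequality this needs $O(d\log n/(\eps\theta)^2)$ examples.

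Output $h=\sum_{S\in\mathcal L}c_S\chi_S$. For any XOS function $f$, with its family $\mathcal A$,
\[
\|g-h\|_2^2\le\sum_{S\notin\mathcal A}\wh g(S)^2+s\theta^2+O(\eps^2)\le(\|g-f\|_2+\eps)^2+O(\eps^2).
\]
Hence $\|g-h\|_2\le\|g-f\|_2+O(\eps)$.

\section{Lower Bounds}

All three lower bounds follow from one counting argument. They hold even when queries return exact real values, and they also apply to random examples. For XOS functions the $2^{\Omega(1/\eps)}$ bound is due to \cite{FV15}; we include a proof for completeness.

\begin{lemma}\label{lem:lb}
Let $N$ be large, and let $\{f_S\}_{S\subseteq[N]}$ be functions such that:
\begin{enumerate}
\item[(a)] for each $x$, the value $f_S(x)$ has at most $N+1$ possibilities as $S$ varies;
\item[(b)] there are disjoint events $E_1,\dots,E_N$, each of probability at least $\alpha/N$, such that $|f_S-f_{S'}|\ge\Delta$ on $E_i$ whenever $i\in S\,\triangle\,S'$.
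\end{enumerate}
Then learning this family to $L^1$ error less than $\alpha\Delta/8$ requires $\Omega(N/\log N)$ queries.
\end{lemma}

\begin{proof}
By the Gilbert--Varshamov bound, there are at least $2^{N/6}$ subsets of $[N]$ whose pairwise symmetric differences have size at least $N/4$. By (b), the corresponding functions are at pairwise distance at least $\alpha\Delta/4$. So a hypothesis is accurate for at most one of them.

Some fixing of the learner's randomness succeeds on two thirds of these functions. By (a), a deterministic learner making $Q$ queries has at most $(N+1)^Q$ possible outputs on this family. Hence $(N+1)^Q\ge\frac23\,2^{N/6}$.
\end{proof}

Below, a maximum over the empty set is $0$. We use the inequality $(1-1/N)^{N-1}\ge1/e$.

\paragraph{XOS Functions.}
Take $N=2^w$ disjoint blocks $B_1,\dots,B_N$ of $w$ variables each, and let
\[
f_S(x):=\max_{i\in S}\frac1w\sum_{j\in B_i}x_j .
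\]
Let $E_i$ be the event that $B_i$ is the only block consisting entirely of ones. Lemma~\ref{lem:lb} applies with $\alpha=1/e$ and $\Delta=1/w$. Take $w=\lfloor1/(24\eps)\rfloor$. Since $L^2$ error is at least $L^1$ error, this proves the lower bound in Theorem~\ref{thm:xos}.

\paragraph{Suprema over Gaussian Space.}
Define $r=\Theta(\sqrt{\log N})$ by $\Pr[|\bx_1|>r]=1/N$. The functions
\[
f_S(x):=\frac{\max_{i\in S}|x_i|}{\sqrt{2\ln(2N)}}
\]
belong to $\calS_n$ for $n\ge N$. Let $E_i$ be the event that $|x_i|>r+1/r$ and that $|x_j|\le r$ for all other $j\le N$. By \eqref{eq:mills}, Lemma~\ref{lem:lb} applies with $\alpha=\Omega(1)$ and $\Delta=\Omega(1/\log N)$. Taking $N=\lfloor2^{c/\eps}\rfloor$ proves the lower bound in Theorem~\ref{thm:gauss}.

\paragraph{Convex Sets.}
With the same $r$, let $K_S:=\{x:|x_i|\le r\text{ for all }i\in S\}$. Differentiating $\gamma(sK_S)$ at $s=1$ and using \eqref{eq:mills} gives
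\[
\sqrt2\,\Inf[K_S]\le2Nr\varphi(r)\le r(1+r)=O(\log N).
\]
Let $E_i$ be the event that $i$ is the only index in $[N]$ with $|x_i|>r$. Lemma~\ref{lem:lb} applies to the indicators of the sets $K_S$, with $\alpha=1/e$ and $\Delta=1$. Taking $N=\lfloor2^{cI}\rfloor$ proves the lower bound in Theorem~\ref{thm:convex}.

\end{document}
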